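# On the Limits of Soft Labels in Private Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), a student model learns from public samples labeled by a private vote. Tran and Fioretto bounded the resulting unfairness through the *model deviation*, the distance between the private and non-private students, and proposed soft labels to reduce it. This paper determines how far that remedy can go.

We consider $k$ i.i.d. teachers, $m$ public samples in the unit ball, and a binary logistic student with regularization $\lambda\ge1$. The voting scheme may be any $\rho$-zCDP mechanism that sees only the votes and gives each sample a label in $[-B,B]$. Let $N=\sqrt{\rho k}$. If $\rho\le1$, $m\ge N$, and $N$ exceeds a universal constant, the optimal worst-case expected deviation is, up to constant factors,

$$\frac1\lambda\min\left\{1,\ \frac1N\max\left\{\frac{\sqrt m}{B},\ \min\left\{\Big(\frac mB\Big)^{1/5},N^{1/3}\right\},\ \log N\right\}\right\}.$$

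The same rate governs the expected disparity of the released student. In particular, soft labels that are probabilities ($B=1$) gain at most a constant factor over hard labels in the worst case, and even unbounded labels cannot remove the logarithm.

## 1 Introduction

Models that inform decisions about people are expected to protect their training data and to treat groups equitably. These goals can conflict, because the accuracy lost to differential privacy may fall unevenly across groups (Bagdasaryan et al., 2019).

Tran and Fioretto (2023) studied this effect in PATE (Papernot et al., 2017, 2018). They bounded the disparity between groups by the model deviation, and the model deviation by the probability that noise flips a vote. They then changed the voting scheme, replacing hard labels by soft ones, and observed better fairness. *Their analysis leaves open how much any change of voting scheme can achieve.*

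This paper answers the question for i.i.d. teachers, binary logistic students, and concentrated-DP schemes that see only the votes, in the parameter range given above. Its contributions are as follows. **(1)** It shows that noisy hard voting is minimax optimal, up to constants, among schemes whose labels are probabilities. This also holds in the fairness measure of Tran and Fioretto. **(2)** It quantifies the benefit of letting labels leave that range, and finds a plateau at $N^{-2/3}$ when $m$ is large. **(3)** It proves that, whatever the range, the worst-case deviation is at least of order $\log N/(\lambda N)$. **(4)** It gives a group-blind scheme that matches these bounds for every range.

## 2 Related Work

The closest work is that of Tran and Fioretto (2023), whose bounds are upper bounds for one voting scheme. Bassily et al. (2018) and Liu et al. (2021) give learning guarantees for PATE with hard labels. Hillebrand et al. (2026) study the margin needed to announce the winner of one election privately.

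The lower bounds here build on two known tools. The first is the mutual information bound for concentrated DP (Bun and Steinke, 2016), used in the manner of Russo and Zou (2016). The second is fingerprinting (Bun et al., 2014), in the score form of Cai et al. (2023). To these we add a recursion over shrinking neighborhoods of the decision boundary, and an application of Hardy's inequality to the posterior.

The upper bound adapts multilevel Monte Carlo. Giles and Haji-Ali (2019) estimate the probability that a conditional mean is positive to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$, which is the simulation analogue of our rate for $B=\infty$. Wang et al. (2022) and Lin et al. (2026) prove minimax bounds for related functionals. In those models each item is seen through sampling noise, whereas a private mechanism may inspect all votes jointly. Our scheme also uses the exponential mechanism (McSherry and Talwar, 2007) and noise scaled to a smooth sensitivity bound (Nissim et al., 2007) with a log-normal factor (Bun and Steinke, 2019).

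## 3 Preliminaries: Differential Privacy

Two vote matrices are adjacent if they differ in one teacher's row.

**Definition 1** (Bun and Steinke, 2016). A mechanism is *$\rho$-zCDP* if, for every $\gamma>1$, its output distributions on adjacent inputs have Rényi divergence of order $\gamma$ at most $\gamma\rho$.

This is the guarantee that Tran and Fioretto establish for both hard and soft labels. We use the following facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP.
- The parameters add under adaptive composition and are preserved by post-processing.
- On inputs differing in $L$ rows, the outputs have KL divergence at most $\rho L^2$.

Taking $\gamma=2$ shows that adjacent inputs give $\chi^2$-divergence at most $e^{2\rho}-1\le7\rho$ when $\rho\le1$.

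## 4 Problem Settings and Goals

An *instance* consists of public samples with student features $x_1,\dots,x_m\in\mathbb R^d$ satisfying $\|x_i\|\le1$, a partition of the samples into groups, and a distribution $P$ on $\{\pm1\}^m$. The $k$ rows of the vote matrix $V$ are drawn i.i.d. from $P$. This models teachers trained by one black-box algorithm on equal, disjoint shards of i.i.d. data. No relation between $P$ and the student's features is assumed. Sample $i$ has margin $S_i=\sum_jV_{ji}$ and clean label $y_i=\operatorname{sign}S_i$.

**Privacy.** A *voting scheme of range* $B\in[1,\infty]$ is a $\rho$-zCDP map from $V$ to real labels $\tilde y\in[-B,B]^m$. It may process all the votes jointly, but it does not see the features. With $\ell(z)=\log(1+e^{-z})$, the student $\tilde\theta$ minimizes the soft-label loss

$$\frac1m\sum_i\Big[\frac{1+\tilde y_i}2\,\ell(\theta^\top x_i)+\frac{1-\tilde y_i}2\,\ell(-\theta^\top x_i)\Big]+\lambda\|\theta\|^2 .$$

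The two class weights sum to one, and they are probabilities when $B=1$. The non-private student $\theta^*$ is trained on $y$, and the model deviation is $\Delta=\|\tilde\theta-\theta^*\|$.

Noisy hard voting (GNMax) outputs $\operatorname{sign}\tilde S_i$, where $\tilde S_i=S_i+\mathcal N(0,2m/\rho)$. The soft labels of Tran and Fioretto are $\tilde S_i/k$, once the data-independent noise in the sum of their two weights is removed. These labels can already leave $[-1,1]$.

**Fairness.** Let $\mathcal L_a(\theta)$ be the average of $\ell(y_i\theta^\top x_i)$ over group $a$, and let $\hat R_a=\mathcal L_a(\tilde\theta)-\mathcal L_a(\theta^*)$. Define

$$\xi=\max_{a,a'}\mathbb E[\hat R_a-\hat R_{a'}\mid V],\qquad \hat\xi=\max_{a,a'}(\hat R_a-\hat R_{a'}).$$

The first is the measure of Tran and Fioretto. The second is the *realized gap*, the disparity of the student that is actually released. Clearly $\mathbb E\xi\le\mathbb E\hat\xi$.

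**Standing assumptions.** Throughout, $\lambda\ge1$, $\rho\le1$, and $m\ge N=\sqrt{\rho k}\ge N_0$ for a universal constant $N_0$. To avoid ties and rounding, $k$ is odd and $m$ is even. The letters $c,C$ denote positive universal constants that may change from line to line.

## 5 Limits of Private Voting: Roadmap

Define

$$K=\max\left\{\frac{\sqrt m}B,\ \min\left\{(m/B)^{1/5},N^{1/3}\right\},\ \log N\right\}.$$

**Theorem 1.** *Under the standing assumptions, for every $B\in[1,\infty]$,*

$$\frac c\lambda\min\Big\{1,\frac KN\Big\}\ \le\ \inf_{\text{schemes of range }B}\ \sup_{\text{instances}}\ \mathbb E\Delta\ \le\ \frac C\lambda\min\Big\{1,\frac KN\Big\}.$$

*The same holds with $\hat\xi$ in place of $\Delta$. The lower bounds need only $d=1$ and two groups of equal size.*

For $m\ge N^{8/3}$, the rate passes through five regimes.

| Label range $B$ | Order of the optimal $\lambda\,\mathbb E\Delta$ |
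|---|---|
| $1$ to $\sqrt m/N$ | $1$ |
| $\sqrt m/N$ to $\sqrt m/N^{1/3}$ | $\sqrt m/(BN)$ |
| $\sqrt m/N^{1/3}$ to $m/N^{5/3}$ | $N^{-2/3}$ |
| $m/N^{5/3}$ to $m/\log^5N$ | $(m/B)^{1/5}/N$ |
| above $m/\log^5N$ | $(\log N)/N$ |

Section 6 gives one lower bound for each term of $K$, and Section 7 gives the matching scheme. The proofs are in the Appendix.

## 6 Algorithm's Parameters

Each instance in this section has $d=1$ and two groups of equal size.

**$A_1$: The impact of a small label range.** If a scheme has little information on most samples and cannot amplify it, its labels are biased.

**Theorem 2.** *If $B\le c\sqrt m$, every voting scheme of range $B$ has an instance with*
$$\mathbb E\xi\ge\frac c\lambda\min\Big\{1,\frac{\sqrt m}{BN}\Big\}.$$

**Corollary 1.** *Among schemes of range $1$, the minimax values of $\mathbb E\xi$, $\mathbb E\hat\xi$ and $\mathbb E\Delta$ all have order $\lambda^{-1}\min\{1,\sqrt m/N\}$. GNMax attains this order.*

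Thus the flipping-probability bound of Tran and Fioretto (their Corollary 1) already gives the best worst-case rate available to labels that are probabilities.

**$A_2$: The impact of a large label range.** Amplification removes bias but adds variance. To limit the variance, a scheme must place its large labels on samples near the decision boundary. Privacy limits how many such samples it can identify, so each of them must receive a very large label.

**Theorem 3.** *If $B\le cm$, every voting scheme of range $B$ has an instance with*
$$\mathbb E\hat\xi\ge\frac c{\lambda N}\min\{(m/B)^{1/5},N^{1/3}\}.$$

**$A_3$: The impact of the ensemble size.** Tran and Fioretto suggest, from the case of unanimous teachers, that the deviation is inversely proportional to $k$. When teachers may disagree, even $1/\sqrt k$ is out of reach for fixed $\rho$ and $m\ge N$.

**Theorem 4.** *Every voting scheme, of any range, has an instance with*
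$$\mathbb E\hat\xi\ge\frac{c\log N}{\lambda N}.$$

The logarithm appears because the samples at all distances from the boundary must share one privacy budget.

## 7 Mitigation Solution

**Theorem 5.** *For every $B\in[1,\infty]$ there is a voting scheme of range $B$ such that, on every instance and in every dimension,*
$$\mathbb E\hat\xi\le2\,\mathbb E\Delta\le\frac C\lambda\min\{1,K/N\}.$$

The scheme described next is $C\rho$-zCDP. The theorem follows by running it with $\rho/C$ in place of $\rho$.

If $K\ge N$, output zero labels. Otherwise, if $B<2$, use GNMax. In the remaining case, put

$$s_i=\sqrt\rho\,S_i,\qquad Z_h=\frac1m\sum_ie^{-|s_i|/h},\qquad\phi_h(s)=\max\{-1,\min\{1,s/h\}\}.$$

Let $h_j=2^jK$, and let $J$ be the least index with $h_J\ge N$. The ramp $\phi_K$ approximates the sign function. It is the sum of $\phi_{h_J}$ and the *layers* $\psi=\phi_h-\phi_{2h}$ for $h=h_j$, $0\le j<J$. Each layer has the following parameters, whose index $j$ is often omitted.

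- **Case I** ($K\ge N^{1/3}$): $g=1$ and $A_j=\sqrt{Z_h}/h$.
- **Case II** ($K<N^{1/3}$): $L=\max\{h,2^{j/2}K^3\}$, $\ g=\dfrac{Z_h}{Z_h+h/L}$, and $A_j=\sqrt{\dfrac Lh}\Big(\dfrac{Z_h}h+\dfrac{Z_L}L\Big)$.

Below, each $\gamma$ is a fresh standard Gaussian. Each piece in Steps 2 and 3 has its own factor $\Lambda=\exp(\tau\gamma-\tau^2/2)$, shared by all samples.

1. **Budgets.** Release $\tilde A_j=A_je^{\gamma_j}$. Set $b=b_j=2^{-j/2}+\tilde A_j/\sum_{j'}\tilde A_{j'}$ and $\tau=1/(h\sqrt b)$. Note that $\tau\le1$.
2. **Dense pieces.** For each layer, give sample $i$ the value $\Lambda g\,(\psi(s_i)+\tau\sqrt{mZ_h}\,\gamma_i)$.
3. **Sampled pieces (Case II only).** For each layer, draw $n=\lceil bL^2\rceil$ indices $i_l$ independently with probabilities $p_i=e^{-|s_i|/L}/(mZ_L)$. Put
$$w=mZ_L/n,\qquad\chi(s)=\psi(s)e^{|s|/L},\qquad Q^2=\sum_le^{-|s_{i_l}|/h}.$$
Give sample $i$ the value $\Lambda(1-g)w\sum_{l:\,i_l=i}(\chi(s_i)+\tau Q\gamma_l)$.
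4. **Top piece.** Give sample $i$ the value $\phi_{h_J}(s_i)+(\sqrt m/N)\gamma_i$.
5. **Output.** Add the pieces of each sample and clip the sum to $[-B,B]$.

The scheme does not use the protected attribute, so its guarantee holds for all partitions into groups at once.

## 8 Discussion, Limitations, and Conclusions

In the worst case, any gain of soft labels beyond a constant factor requires negative class weights, and Theorem 1 says how large they must be. This is compatible with the gains that Tran and Fioretto observe on particular datasets.

The lower bounds do not cover mechanisms that read the features, that drop or reweight samples, or that satisfy only $(\epsilon,\delta)$-DP. Theorems 3 and 4 concern the deviation and the realized gap. They are not claimed for $\xi$, in which errors from different runs may cancel. Multiclass and non-convex students are not treated.

## Appendix: Missing Proofs

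### A.1 Two basic facts

The student depends on its labels only through their mean operator (Patrini et al., 2014). Write $\tilde\mu=\frac1m\sum_i\tilde y_ix_i$ and $\mu=\frac1m\sum_iy_ix_i$.

**Lemma 1.** *We have $\|\tilde\mu-\mu\|/(5\lambda)\le\Delta\le\|\tilde\mu-\mu\|/(4\lambda)$ and $\hat\xi\le2\Delta$.*

*Proof.* Twice the training objective equals $F(\theta)-\theta^\top\tilde\mu$, where
$$F(\theta)=\frac2m\sum_i\log\big(2\cosh(\theta^\top x_i/2)\big)+2\lambda\|\theta\|^2 .$$
So $\nabla F(\tilde\theta)=\tilde\mu$ and $\nabla F(\theta^*)=\mu$. The first claim follows from $4\lambda I\preceq\nabla^2F\preceq(4\lambda+\frac12)I$. The second holds because each $\mathcal L_a$ is 1-Lipschitz. ∎

**Lemma 2.** *For all $t>0$, $\Pr[\sqrt\rho\,|S_i|\le t]\le Ct/N$. Hence $\mathbb EZ_h\le Ch/N$.*

*Proof.* For $|s|\le k/2$, the probability that $S_i=s$ is largest when each vote has mean $s/k$. It is then at most $C/\sqrt k$, by Stirling's formula. The interval $[-u,u]$ contains at most $2u$ odd integers. So $\Pr[|S_i|\le u]\le Cu/\sqrt k$ for $u\le k/2$, and this bound is trivial for larger $u$. Take $u=t/\sqrt\rho$. Integrating against $h^{-1}e^{-t/h}\,dt$ gives the second claim. ∎

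### A.2 The hard instances

**Embedding.** Start from $n\le m/4$ *core* samples with scalar features $u_i\in[-1,1]$. Put $r=\lfloor m/(4n)\rfloor$ copies of each core sample, with identical votes, in each of two groups of size $m/2$. The copies form a fraction $\alpha=2rn/m\in[\frac14,\frac12]$ of the data. The remaining samples are *anchors* with feature $1$. All teachers label them $+1$ in group 0 and $-1$ in group 1.

Since $\ell(\theta)-\ell(-\theta)=-\theta$, we have $\mathcal L_0(\theta)-\mathcal L_1(\theta)=-(1-\alpha)\theta$. Therefore
$$\hat\xi\ge\Delta/2,\qquad\xi\ge\tfrac12\big|\mathbb E[\tilde\theta\mid V]-\theta^*\big|.\tag{1}$$

Fix a scheme. Let $\hat y_i\in[-B,B]$ be the average label of the copies of core sample $i$, and let $e=\hat y-y\in\mathbb R^n$. Then $\tilde\mu-\mu=\alpha\langle e,u\rangle/n+e_0$, where $e_0$ comes from the anchors. Neither $e$ nor $e_0$ changes when $u$ is replaced by $-u$.

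Let $\varepsilon$ be $20\lambda$ times the supremum of $\mathbb E\Delta$ over embedded instances. Comparing $u$ with $-u$ and applying Lemma 1 gives
$$\mathbb E|\langle e,u\rangle|\le\varepsilon n.\tag{2}$$
By averaging, (2) also holds when $(u,P)$ is drawn at random before the teachers. Taking independent random signs for $u$ and applying Khintchine's inequality gives
$$\mathbb E\|e\|_2\le2\varepsilon n.\tag{3}$$
By (1), Theorems 3 and 4 reduce to lower bounds on $\varepsilon$.

**Contested ensembles.** Let $M\le N$ exceed a large constant, and put $H=M/\sqrt\rho\in[M,\sqrt k]$. Each teacher is independently *active* with probability $H/k$. An inactive teacher draws one fair sign and gives it to every core sample. Let $\nu$ be the number of active teachers and $U$ the sum of the inactive signs. Then
$$\Pr\big[H/2\le\nu\le2H,\ |U|\le H/16\big]\ge cH/\sqrt k=cM/N.\tag{4}$$
Indeed, the condition on $\nu$ has probability at least $\frac12$ by Chebyshev's inequality. Given such a $\nu$, at least $cH$ values of $U$ are allowed, and each has probability at least $c/\sqrt k$.

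We will twice use the following elementary bound. If $\Pr[\mathcal E]\ge\frac34$ and $\mathbb EY\ge0$, then
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge\tfrac34\mathbb EY-\sqrt{\operatorname{Var}Y}.\tag{5}$$

### A.3 Proofs of Theorems 2 and 3

**Lemma 3.** *Suppose a random vote matrix varies only in a fixed set of $L$ rows. Let $\kappa_i\in[-1,1]$ be mutually independent, centered variables, which may depend on the matrix but not on the scheme's coins. For any vector $z$ computed from the scheme's output,*
$$\mathbb E|\langle z,\kappa\rangle|\le2(1+L\sqrt\rho)\,(\mathbb E\|z\|_2^2)^{1/2}.$$

*Proof.* By the KL bound in Section 3 and convexity, the mutual information between $\kappa$ and the output is at most $\rho L^2$. For a fixed unit vector $v$, the variable $\langle v,\kappa\rangle$ is 1-subgaussian, so $\mathbb E\exp(\langle v,\kappa\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality then gives $\mathbb E\langle z/\|z\|_2,\kappa\rangle^2\le4\rho L^2+2$, with $0/0=0$. Apply Cauchy–Schwarz. ∎

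**Threshold teachers.** Take $n=\lfloor m/4\rfloor$. Give the core samples i.i.d. positions $a_i$, uniform on $[-1,1]$. An active teacher draws a uniform threshold $t_j\in[-1,1]$ and votes $\operatorname{sign}(a_i-t_j)$. Given the positions, the teachers are i.i.d.

Let $\omega$ record which teachers are active, the inactive signs, and the thresholds. It is independent of the positions. On the event in (4), we have $y_i=\operatorname{sign}(a_i-t^*)$, where $t^*$ is the threshold of rank $(\nu-U+1)/2$. This rank lies in $[0.43\nu,0.57\nu]$. By Hoeffding's inequality, $|t^*|\le\frac12$ with conditional probability at least $\frac12$.

Call $\omega$ *good* if it satisfies the event in (4) and $|t^*|\le\frac12$. This has probability at least $cM/N$.

**Proof of Theorem 2.** Take $M=\min\{N,\sqrt n/(48B)\}$, which is large by the assumption on $B$. Let $u_i=\operatorname{sign}a_i$, $X=\langle\hat y,u\rangle/n$ and $Y=\langle y,u\rangle/n$. For good $\omega$, direct calculation and Lemma 3 give
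$$\mathbb E[Y\mid\omega]=1-|t^*|\ge\tfrac12,\qquad\mathbb E[|X|\mid\omega]\le2(1+2M)B/\sqrt n\le\tfrac18 .$$

Let subscripts $\pm$ refer to the core features $\pm u$. Both choices give the same map $(F')^{-1}$. This map is odd, with slope between $\frac89\cdot\frac1{4\lambda}$ and $\frac1{4\lambda}$. Hence
$$\theta^*_+-\theta^*_-\ge\frac\alpha{2\lambda}\Big(Y-\frac19\Big),\qquad\tilde\theta_+-\tilde\theta_-\le\frac\alpha{2\lambda}|X|.$$
Subtract these inequalities and take expectations. By (1), $\mathbb E[\xi_++\xi_-\mid\omega]\ge c/\lambda$ for every good $\omega$. So some choice of positions and sign has $\mathbb E\xi\ge cM/(\lambda N)$. ∎

**Proof of Theorem 3.** Take $M=\min\{N,(n/B)^{3/5}\}$. Let $\eta=2^{-J}$ be the largest power of two not exceeding $c_1M^{-2/3}$, where $c_1$ is a small constant fixed in Step 3. We may assume that $M$ is large in terms of $c_1$. Since $n\ge M^{5/3}$, this gives $M\eta\ge1$ and $n\eta\ge\sqrt n\ge32$.

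*Step 1: fixing the teachers.* For $1\le l\le J$, let $\nu_l$ count the thresholds within $2^{-l}$ of $t^*$, and put $D_l=1+\sqrt\rho\,\nu_l$.

Condition on $\nu$, $U$ and $t^*$, with $\omega$ good. The other thresholds are uniform on $[-1,t^*]$ or on $[t^*,1]$, and both intervals have length at least $\frac12$. So $\nu_l$ has mean at most $1+4H2^{-l}$, and $D_l$ has mean at most $6M2^{-l}$. By Markov's inequality, with probability at least $cM/N$, the configuration $\omega$ is good and satisfies
$$\sum_{l\le J}2^{l/2}D_l\le CM,\qquad D_J\le CM\eta.\tag{6}$$

Partition $[-1,1]$ into cells of length $\eta/2$. Give each cell an independent random sign, and use it as the feature of the samples in that cell. Then (2) implies $\mathbb E\max_I|\sum_{a_i\in I}e_i|\le\varepsilon n$, where $I$ ranges over the cells. Together with (3), this shows that some good $\omega$ satisfying (6) has
$$\mathbb E\Big[\|e\|_2+\max_I\Big|\sum_{a_i\in I}e_i\Big|\ \Big|\ \omega\Big]\le\delta n,\qquad\delta=C\varepsilon N/M.$$

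Condition on this $\omega$ from now on, and suppose that $\delta\le\eta/16$. Then $\mathbb E\|\hat y\|_2\le\delta n+\sqrt n\le2\eta n$. So the event $\mathcal E=\{\|\hat y\|_2\le8\eta n\}$ has probability at least $\frac34$. Put $z=\hat y\mathbf 1_{\mathcal E}$, which is a function of the output.

*Step 2: the labels cannot concentrate at the boundary.* Define
$$W_l=\{i:|a_i-t^*|\le2^{-l}\},\qquad E_l=2^l\,\mathbb E\sum_{i\in W_l}z_i^2 .$$
Then $\sqrt{E_1}\le C\eta n$.

Condition on the set $W_l$ and on the positions of the samples outside it. The positions inside are i.i.d. uniform on the window, and only $\nu_l$ rows of the vote matrix depend on them. For $i\in W_l$, let $\kappa_i=1$ if $i\in W_{l+1}$ and $\kappa_i=-1$ otherwise. These are independent fair signs.

Apply Lemma 3 to the vector $(z_i^2)_{i\in W_l}$, use $z_i^4\le B^2z_i^2$, and remove the conditioning by Jensen's inequality. This gives
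$$E_{l+1}=E_l+2^l\,\mathbb E\sum_{i\in W_l}z_i^2\kappa_i\le E_l+2\cdot2^{l/2}D_lB\sqrt{E_l}.$$
Thus $\sqrt{E_{l+1}}\le\sqrt{E_l}+2^{l/2}D_lB$. Summing and using (6),
$$\mathbb E\sum_{i\in W_J}z_i^2\le C\eta\,(\eta n+BM)^2.\tag{7}$$

*Step 3: accuracy requires such concentration.* Choose cells $I_+\subset[t^*,t^*+\eta]$ and $I_-\subset[t^*-\eta,t^*]$. Now put $\kappa_i=\mathbf 1[a_i\in I_+]-\mathbf 1[a_i\in I_-]$. Then $\langle y,\kappa\rangle$ is binomial with parameters $n$ and $\eta/2$. By (5) and $n\eta\ge32$,
$$\mathbb E\langle z,\kappa\rangle\ge\mathbb E[\langle y,\kappa\rangle\mathbf 1_{\mathcal E}]-\mathbb E|\langle e,\kappa\rangle|\ge n\eta/4-2\delta n\ge n\eta/8 .$$

The $\kappa_i$ vanish outside $W_J$. Given $W_J$ and the positions outside it, they are independent and centered. So Lemma 3, (6) and (7) give
$$\mathbb E\langle z,\kappa\rangle\le CM\eta^{3/2}(\eta n+BM).$$
Comparing the two bounds,
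$$1\le C\big(M\eta^{3/2}+BM^2\eta^{1/2}/n\big)\le C\big(c_1^{3/2}+c_1^{1/2}\big).$$
Here $C$ does not depend on $c_1$, so a small $c_1$ gives a contradiction. Therefore $\delta>\eta/16$, and $\varepsilon\ge cM\eta/N\ge cM^{1/3}/N$. ∎

### A.4 Proof of Theorem 4

Let $f_0(p)=2\cos^2(\pi p)$ on $[-\frac12,\frac12]$. This density has Fisher information $\int(f_0')^2/f_0=4\pi^2$.

**Lemma 4.** *Let $p_1,\dots,p_n$ be i.i.d. with density $f_0$. Given $p$, let $\nu$ rows of a matrix have independent $\pm1$ entries, with mean $p_i$ in column $i$, and let the other rows be fixed. Let $o$ be the output of a $\rho$-zCDP mechanism on this matrix. If $\kappa$ is bounded and odd with $|\kappa(t)|\le2/|t|$, then for every fixed $p^*$,*
$$\sum_i\mathbb E\big(\mathbb E[\kappa(p_i-p^*)\mid o]\big)^2\le C(n+\rho\nu^2).$$

*Proof.* Hardy's inequality states that $\int_0^\infty v(t)^2t^{-2}dt\le4\int_0^\infty v'(t)^2dt$ for absolutely continuous $v$ with $v(0)=0$. Let $f=g^2$ be a density, with $g$ Lipschitz and compactly supported. Cauchy–Schwarz and Hardy's inequality for $v(t)=g(t)-g(-t)$ give
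$$\Big|\int\kappa f\Big|\le2\int_0^\infty|g(t)+g(-t)|\,\frac{|g(t)-g(-t)|}t\,dt\le8\|g'\|_2=4\Big(\int\frac{(f')^2}f\Big)^{1/2}.\tag{8}$$

Let $q(o\mid p)$ be the density of the output with respect to the average of its finitely many possible laws. For almost every $o$, it is a polynomial in $p$ that is positive on $[-\frac12,\frac12]^n$. So (8) applies to the conditional density of $p_i-p^*$ given $o$ and the other coordinates of $p$. Put $G(o)=\nabla_p\log q(o\mid p)$. By Jensen's inequality, the sum in the lemma is at most
$$16\sum_i\mathbb E\big(f_0'(p_i)/f_0(p_i)+G_i(o)\big)^2\le C\big(n+\mathbb E\|G(o)\|_2^2\big).$$

It remains to bound $I=\mathbb E\|G(o)\|_2^2$ for fixed $p$. Let $\zeta_j$ be the score of random row $j$, with entries $(V_{ji}-p_i)/(1-p_i^2)$. These entries are independent and centered, with variance at most $\frac43$. Since $G(o)=\mathbb E[\sum_j\zeta_j\mid o]$, we have $I=\sum_j\mathbb E\langle\zeta_j,G(o)\rangle<\infty$.

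Let $o'$ be the output after row $j$ is resampled. It has the same law as $o$ and is independent of $\zeta_j$. So $\langle\zeta_j,G(o')\rangle$ has mean zero and second moment at most $\frac43I$. Given the two matrices, the laws of $o$ and $o'$ have $\chi^2$-divergence at most $7\rho$. Cauchy–Schwarz therefore gives
$$\mathbb E\langle\zeta_j,G(o)\rangle\le\big(7\rho\cdot\tfrac43I\big)^{1/2}.$$
Summing over $j$ yields $I\le10\rho\nu^2$. ∎

**Proof of Theorem 4.** Take $n=\lfloor N/4\rfloor$, $M=\sqrt n$ and $\eta=3/\sqrt M$. Draw $p_i$ i.i.d. from $f_0$. An active teacher votes independently on the core samples, with means $p_i$.

Let $\omega$ record which teachers are active and the inactive signs. On the event in (4), the margin $S_i$ has mean $\nu(p_i-p^*)$ given $\omega$ and $p$, where $p^*=-U/\nu\in[-\frac18,\frac18]$. Define
$$\kappa(t)=\frac{1-\cos(t/\eta)}t=\int_0^{1/\eta}\sin(\beta t)\,d\beta,\qquad\kappa_i=\kappa(p_i-p^*).$$

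The features cannot depend on $p^*$. However, expanding the sine gives
$$|\langle e,\kappa\rangle|\le\int_0^{1/\eta}\Big(\Big|\sum_ie_i\sin\beta p_i\Big|+\Big|\sum_ie_i\cos\beta p_i\Big|\Big)d\beta,$$
and (2) applies to the features $\sin\beta p_i$ and $\cos\beta p_i$. With (3) and (4), it follows that some $\omega$ in the event in (4) has
$$\mathbb E\big[\|e\|_2+\eta|\langle e,\kappa\rangle|\ \big|\ \omega\big]\le\delta n,\qquad\delta=C\varepsilon N/M.$$
Condition on this $\omega$.

We first show that the clean labels correlate with $\kappa$. Put $t=p_i-p^*$. If $|t|\ge\eta$, Hoeffding's inequality bounds the probability that $y_i\ne\operatorname{sign}t$ by $\exp(-\nu\eta^2/2)\le\frac14$. The range $|t|<\eta$ contributes at least $-1$ to $\mathbb E[y_i\kappa_i]$, because $|\kappa(t)|\le|t|/(2\eta^2)$ and $f_0\le2$. Also $f_0(p^*+t)\ge1$ for $|t|\le\frac18$. Hence
$$\mathbb E[y_i\kappa_i]\ge\int_\eta^{1/8}\frac{1-\cos(t/\eta)}t\,dt-1\ge\log(1/\eta)-C.$$
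The terms $y_i\kappa_i$ are independent, so $\operatorname{Var}(\langle y,\kappa\rangle/n)\le1/(n\eta^2)\le1$.

The event $\mathcal E=\{\|\hat y\|_2\le4(\delta n+\sqrt n)\}$ has probability at least $\frac34$. For $z=\hat y\mathbf 1_{\mathcal E}$, inequality (5) gives
$$\mathbb E\langle z,\kappa\rangle/n\ge\tfrac34\log(1/\eta)-C-\delta/\eta .$$
On the other hand, $z$ is a function of the output, and $\rho\nu^2\le4M^2=4n$. So Lemma 4 gives
$$\mathbb E\langle z,\kappa\rangle/n\le4(\delta+n^{-1/2})\cdot C\sqrt n\le C(\delta M+1).$$
We have $1/\eta\le M$ and $\log(1/\eta)\ge\frac14\log N-C$. Therefore $\delta M\ge c\log N$, which means $\varepsilon\ge c\log N/N$. ∎

### A.5 Proof of Theorem 5

Replacing $\rho$ by $\rho/C$ divides $N$ by a constant and does not increase $K$. By Lemma 1, it therefore suffices to prove $C\rho$-zCDP and $\mathbb E\|\tilde\mu-\mu\|\le C\min\{1,K/N\}$.

Zero labels give $\|\tilde\mu-\mu\|\le1$, which handles $K\ge N$. By Lemma 2, GNMax flips each label with probability at most $C\sqrt m/N$, which handles $B<2$. Assume now that $K<N$ and $B\ge2$.

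**Privacy.** One teacher moves $s$ by at most $2\sqrt\rho$ in $\ell_\infty$, and the Lipschitz constants below refer to that norm. The logarithms of $Z_h$, $Z_L$, $A_j$, $g$ and, in Case II, $1-g$ are all $C/h$-Lipschitz. So Step 1 costs $\sum_jC\rho/h_j^2\le C\rho$. Step 4 also costs $C\rho$, because $h_J\ge N$.

Fix the budgets, which satisfy $\sum_jb_j\le5$. Each draw in Step 3 is $(4\sqrt\rho/L)$-DP. Since $bL^2\ge1$, the draws of one layer cost $Cb\rho$.

Now fix the drawn indices. Then $\log Q$ is $1/(2h)$-Lipschitz. The function $\chi$ vanishes outside $[-2h,2h]$, and $L\ge h$, so almost everywhere
$$|\chi(s)|+h|\chi'(s)|\le Ce^{-|s|/h}.\tag{9}$$
Differentiating along a segment shows that the vector $(\chi(s_{i_l})/Q)_l$ is $C/h$-Lipschitz into $\ell_2$.

The sampled piece is a post-processing of this vector and of $\log((1-g)wQ)$, each released with Gaussian noise of standard deviation $\tau$. This costs $C\rho/(h\tau)^2=Cb\rho$. The same argument covers the dense piece, with every index listed once, $\psi$ in place of $\chi$, and the scalar $g\sqrt{mZ_h}$. Composition gives $C\rho$-zCDP.

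**Error decomposition.** Condition on the votes and the budgets. The pieces are then independent, and their sum at sample $i$ has mean $\phi_i=\phi_K(s_i)$.

Let $\mathcal H$ consist of all drawn indices and all factors $\Lambda$. Given $\mathcal H$, the unclipped labels are independent Gaussians, with means $t_i$ and variances $\sigma_i^2$. A piece contributes $\Lambda T_i$ to $t_i$ and $\Lambda^2v_i$ to $\sigma_i^2$, as follows. Here $M_i$ is the number of times index $i$ is drawn.

| Piece | $T_i$ | $v_i$ |
|---|---|---|
| dense | $g\psi(s_i)$ | $g^2\tau^2mZ_h$ |
| sampled | $(1-g)w\chi(s_i)M_i$ | $(1-g)^2w^2\tau^2Q^2M_i$ |
| top ($\Lambda=1$) | $\phi_{h_J}(s_i)$ | $m/N^2$ |

Write $\|z\|_x=\|\frac1m\sum_iz_ix_i\|$ and $\bar y=\mathbb E[\tilde y\mid\mathcal H]$. Then
$$\|\tilde\mu-\mu\|\le\|\tilde y-\bar y\|_x+\|t-\phi\|_x+\|\bar y-t\|_x+\|\phi-y\|_x.\tag{10}$$
By Lemma 2, the last term has unconditional expectation at most $CK/N$.

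**Moments of a sampled piece.** Put $a_i=e^{-|s_i|/h}$ and $q=\mathbb EQ^2\le nZ_h/Z_L$. Conditioning on one draw being equal to $i$ gives
$$\mathbb E[M_iQ^2]\le np_i(a_i+q),\qquad\mathbb E[M_i^2Q^2]\le np_i(a_i+q)(1+2np_i).$$
Combining these with (9), the identity $wnp_i=e^{-|s_i|/L}$, and the moments of the binomial distribution, we obtain
$$\begin{aligned}\operatorname{Var}T_i&\le Cwa_i,&|\mathbb E(T_i-\mathbb ET_i)^3|&\le Cw^2a_i,\\ \frac1m\sum_i\mathbb Ev_i&\le2\tau^2mZ_LZ_h,\quad&\mathbb E[|T_i|v_i]&\le C(1-g)\tau^2a_i(1+q)(w^2+w).\end{aligned}\tag{11}$$
Since $\tau\le1$, we also have $\mathbb E\Lambda=1$, $\mathbb E\Lambda^3\le C$, and $\mathbb E|\Lambda-1|^2+\mathbb E|\Lambda-1|^3\le C\tau^2$.

**The first two terms of (10).** Clipping does not increase variance. So the sum of the second moments of these two terms is at most the sum, over all pieces, of
$$\frac C{m^2}\sum_i\mathbb Ev_i+C\,\mathbb E\|T-\mathbb ET\|_x^2+\operatorname{Var}(\Lambda)\,\|\mathbb ET\|_x^2 .$$

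For the top piece this is $C/N^2$. For the other pieces, $\|\mathbb ET\|_x\le CZ_h$, with an extra factor $g$ in the dense case. A dense piece therefore contributes at most $Cg^2\tau^2Z_h$. For a sampled piece, independence of the draws gives $\mathbb E\|T-\mathbb ET\|_x^2\le CZ_LZ_h/n$. Since $1/n\le\tau^2$ and $Z_h\le Z_L$, it contributes at most $C\tau^2Z_LZ_h$.

In Case II we have $g^2\le Z_hL/h$. So in both cases layer $j$ contributes at most $CA_j^2/b_j$. By the choice of budgets,
$$\sum_j\frac{A_j^2}{b_j}\le\Big(\sum_jA_je^{\gamma_j}\Big)\Big(\sum_jA_je^{-\gamma_j}\Big).$$
By Cauchy–Schwarz, the two terms have unconditional expectation at most $C/N+C\sum_j\mathbb EA_j$. Lemma 2 bounds this sum in each case:

- In Case I, $\sum_j\mathbb EA_j\le C(KN)^{-1/2}\le CK/N$.
- In Case II, $\sqrt{L/h}\le1+2^{-j/4}K$. So $\sum_j\mathbb EA_j\le C(J+K)/N\le CK/N$, because $J\le C\log N$.

**The clipping bias.** Fix $i$ and drop it from the notation. By symmetry, assume $s_i>0$. Then every $T$ is nonnegative and $0\le\phi\le1$. For $G\sim\mathcal N(0,\sigma^2)$,
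$$0\le t-\bar y=\int_0^t\Pr[|u+G|>B]\,du\le t\Pr[|t+G|>B]\le\frac{t\,((t-\phi)^2+\sigma^2)}{(B-1)^2}.$$

The difference $t-\phi$ is the sum of the independent centered variables $D=\Lambda T-\mathbb ET$, one for each piece. Writing $t=\phi+\sum D$ and expanding gives
$$\mathbb E\big[t((t-\phi)^2+\sigma^2)\big]\le\sum_{\text{pieces}}\mathbb E\big[(1+D)(D^2+\Lambda^2v)\big].$$
The top piece contributes $m/N^2$. For any other piece, expand $D=\Lambda(T-\mathbb ET)+(\Lambda-1)\mathbb ET$ and use $0\le\mathbb ET\le1$. Its contribution is at most
$$C\big(\tau^2\,\mathbb ET+\operatorname{Var}T+|\mathbb E(T-\mathbb ET)^3|+\mathbb Ev+\mathbb E[Tv]\big).$$

Now average over $i$. A dense piece gives at most $C\tau^2mZ_h$. For a sampled piece, use (11), $w\le\tau^2m$ and $qw\le m$ to get
$$CZ_h\big(\tau^2m+w^2+(1-g)\tau^2qw^2\big)\le CZ_h\Big(\frac m{bh^2}+\frac{m^2}{b^2hL^3}\Big).$$
The last step uses $w\le m/(bL^2)$, $qw^2\le m^2Z_h/(bL^2)$, $(1-g)Z_h\le h/L$, and $h\le L$.

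Finally, insert $b\ge2^{-j/2}$, $L\ge2^{j/2}K^3$ and $\mathbb EZ_h\le Ch/N$. Both series in $j$ are geometric, so unconditionally
$$\mathbb E\|\bar y-t\|_x\le\frac C{B^2}\Big(\frac m{N^2}+\frac m{KN}+\frac{m^2}{K^9N}\,\mathbf 1_{\text{Case II}}\Big).$$
The definition of $K$ gives $m/B^2\le K^2$, and in Case II it also gives $m/B\le K^5$. Since $K<N$, the right side is at most $CK/N$. All four terms of (10) are now bounded. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

The upper bounds in Theorem 1 are Theorem 5. Since $\mathbb E\xi\le\mathbb E\hat\xi\le2\,\mathbb E\Delta$, Theorems 2, 3 and 4 give the lower bounds for the three terms of $K$. If the hypothesis on $B$ in Theorem 2 or Theorem 3 fails, the corresponding term is bounded by a constant, and Theorem 4 covers it.

Corollary 1 follows from Theorem 2 with $B=1$ and the bound for GNMax at the start of A.5. ∎
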